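# $\epsilon$-Greedy Approximate Policy Iteration with Accurate Linear Evaluation Converges for Most Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate policy iteration with linear Sarsa evaluation and ordinary, discontinuous $\epsilon$-greedy improvement, on finite ergodic Markov decision processes. Let the reward be shifted by a linear combination of the features, with coefficients in a box of half-width $\sigma$. Suppose that evaluation has error at most $\delta$ for all of these rewards and all $\epsilon$-soft policies. We prove that, outside a fraction $\Lambda\delta/\sigma$ of the box, the algorithm reaches the same policy from every initial $\epsilon$-soft policy in finitely many iterations, and that this policy is nearly optimal among $\epsilon$-soft policies. The factor $\Lambda$ is polynomial in the numbers of features and actions, the horizon, and three constants measuring mixing, coverage and conditioning. It does not otherwise depend on the number of states. For the same rewards, on-line $\epsilon$-greedy Sarsa with state aggregation and standard step sizes converges with probability one. The linear dependence on $\delta/\sigma$ cannot be improved.

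## 1 Introduction

Reinforcement learning with approximate value functions is commonly run with greedy or $\epsilon$-greedy action selection, and this is where its theory is weakest. Small examples show that approximate policy iteration and Sarsa can then switch among policies forever [3, 8, 19], a behavior known as chattering. There may be no fixed point at all [5]. Sutton [15] listed the behavior of linear Sarsa among the field's main open theoretical questions.

Perkins and Precup [13] located the trouble in the discontinuity of action selection. They proved that approximate policy iteration converges if the improvement operator is $\epsilon$-soft and Lipschitz with a sufficiently small constant. Melo et al. [11] and Zou et al. [21] obtained on-line versions. Such conditions keep the agent from acting strongly on what it learns, and they exclude $\epsilon$-greedy selection however good the features are. Without them, one has convergence to a region [9, 20] or a description of the possible limits by a differential inclusion [7]. The closest positive result we know is that of van der Laan and Kallus [17]. They prove convergence of greedy, occupancy-weighted fitted Q-iteration from a warm start, assuming a margin condition and an exactly representable optimal value function.

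We leave the discontinuity in place and ask how many problems it affects. If the best action in every state leads by much more than the approximation error, convergence follows from the classical error bound [3]. A union bound over states then suggests a failure probability proportional to the error times the number of states. This says nothing about large problems, where many states can be so close to a tie that the error decides their actions.

We show that the number of states drops out. For a random reward from a family that the features evaluate accurately, the probability of chattering is at most proportional to the evaluation error. For the remaining rewards the algorithm has a unique, globally attracting limit, as in the theorem of Perkins and Precup, and this limit has a performance guarantee. To our knowledge, this is the first such result for on-policy $\epsilon$-greedy control with inexact features and no assumption on action gaps.

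Perturbing the input is the idea of smoothed analysis [14], which Loff and Skomra [10] applied to exact policy iteration in deterministic games. We replace Lipschitz continuity by a maximal inequality, an idea borrowed from the theory of flows of irregular vector fields [4]. We also use the observation that mistakes near a tie have only a second-order cost [6].

## 2 Markov Decision Processes, Features and Rewards

Consider a process with state set $S$ of size $m$, $n\ge2$ actions, transition probabilities $p^a_{s,s'}$ and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. Fix $\epsilon\in(0,1/n)$, and let $\Pi_\epsilon$ be the set of policies with $\pi(s,a)\ge\epsilon$ everywhere. A policy induces a transition matrix $P_\pi$ on states and a transition matrix $P^\pi$ on state-action pairs.

**Assumption 1** *For each $\pi\in\Pi_\epsilon$, the chain $P_\pi$ is irreducible and aperiodic.*

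Let $p^\pi$ be its stationary distribution, let $\mu^\pi(s,a)=p^\pi(s)\pi(s,a)$, and let $D^\pi=\mathrm{diag}(\mu^\pi)$. Action values are approximated by $\Phi w$, where $\Phi$ is an $mn$-by-$k$ matrix with rows $\phi(s,a)'$. A prime on a vector or matrix denotes transposition, and $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

**Assumption 2** *$\Phi$ has rank $k$.*

The values computed by policy iteration depend only on the span of $\Phi$, so we may choose the basis. Following [1], take $k$ rows whose determinant has the largest absolute value, and change basis so that they form the identity. We call these rows the *anchors*. By Cramer's rule, all entries of $\Phi$ now lie in $[-1,1]$. With $\|w\|_\Phi=\|\Phi w\|_\infty$, we have $\|w\|_\infty\le\|w\|_\Phi\le k\|w\|_\infty$. *Aggregation* features, for which every row is a coordinate vector, already have this form.

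Let $r\in\mathbb R^{mn}$ be any reward vector and let $\sigma>0$. We consider the rewards

$$r_\theta=r+\Phi\theta,\qquad \theta\in B=[-\sigma,\sigma]^k .$$

Write $Q^\pi_\theta=(I-\gamma P^\pi)^{-1}r_\theta$, and let $Q^*_\theta$ be the action-value function of the best $\epsilon$-soft policy. Under a fixed $\pi\in\Pi_\epsilon$ and standard step sizes, Sarsa converges to the solution $w^\pi_\theta$ of

$$A^\pi w=b^\pi_\theta,\qquad A^\pi=\Phi'D^\pi(I-\gamma P^\pi)\Phi,\qquad b^\pi_\theta=\Phi'D^\pi r_\theta .$$

Moreover $v'A^\pi v\ge(1-\gamma)v'\Sigma^\pi v$ for all $v$, where $\Sigma^\pi=\Phi'D^\pi\Phi$. Both facts are due to Tsitsiklis and Van Roy [16].

**Assumption 3** *The number $\delta>0$ satisfies $\|\Phi w^\pi_\theta-Q^\pi_\theta\|_\infty\le\delta$ for all $\pi\in\Pi_\epsilon$ and $\theta\in B$.*

Three constants enter the results. They are finite and independent of the rewards. In each definition, $\pi$ ranges over $\Pi_\epsilon$.

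- *Mixing.* $M\ge1$ is such that $\sum_{t\ge0}\|xP_\pi^t\|_1\le M\|x\|_1$ for all $\pi$ and all row vectors $x$ whose entries sum to zero. Twice the worst mixing time suffices.
- *Coverage.* $C=\sum_s\max_\pi p^\pi(s)\ge1$. This is a stationary version of coverability [18].
- *Conditioning.* $L=\max_{\pi,s,a}\phi(s,a)'(\Sigma^\pi)^{-1}\phi(s,a)$. Averaging under $\mu^\pi$ shows that $L\ge k$.

Cauchy–Schwarz gives $\|v\|_\Phi^2\le L\,v'\Sigma^\pi v$. Hence

$$v'A^\pi v\ge\frac{\|v\|_\Phi^2}{HL},\qquad\text{and}\qquad A^\pi v=\Phi'x\ \Rightarrow\ \|v\|_\Phi\le HL\|x\|_1. \tag{1}$$

In particular, if every $Q^\pi_\theta$ is uniformly within $\delta_0$ of some $\Phi u$, Assumption 3 holds with $\delta=(1+2HL)\delta_0$. To see this, apply (1) to $v=w^\pi_\theta-u$.

## 3 Approximate Policy Iteration and On-Line Sarsa

The $\epsilon$-greedy operator $\Gamma$ maps $Q$ to the policy that gives each action probability $\epsilon$ and adds $\beta=1-n\epsilon$ to the lowest-numbered maximizer of $Q(s,\cdot)$. Figure 1 shows the algorithm of Perkins and Precup with this operator. We call $w$ a *fixed point for $\theta$* if $w=w_\theta^{\Gamma(\Phi w)}$.

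---

**Inputs:** a policy $\pi_0\in\Pi_\epsilon$ and an environment with expected rewards $r_\theta$.

**for** $i=0,1,2,\ldots$

1. Run linear Sarsa under $\pi_i$ to its limit, $w_i=w^{\pi_i}_\theta$.
2. Set $\pi_{i+1}=\Gamma(\Phi w_i)$.

---

Figure 1: $\epsilon$-greedy approximate policy iteration.

For evaluation error $\delta$, Bertsekas and Tsitsiklis [3] bound the asymptotic loss of the possibly oscillating policies by $2\gamma\delta H^2$. The bound improves to $2\gamma\delta H$ if the policies happen to converge [2]. Our main theorem says that they usually do when $\delta/\sigma$ is small.

**Theorem 1** *Let Assumptions 1–3 hold, and put*

$$\Lambda=3000\,n\,k^6H^2(M+H^2)\,CL .$$

*There is a Borel set $\mathcal G\subseteq B$ with $\mathrm{vol}(\mathcal G)\ge(1-\Lambda\delta/\sigma)\,\mathrm{vol}(B)$ such that each $\theta\in\mathcal G$ has exactly one fixed point $w^\circ$. Let $\pi^\circ=\Gamma(\Phi w^\circ)$. From every $\pi_0\in\Pi_\epsilon$, the algorithm in Figure 1 has $\pi_i=\pi^\circ$ whenever*

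$$i\ge H\ln\left(1+2H\|r_\theta\|_\infty/\delta\right)+\log_2m+3 .$$

*Furthermore, $\|Q^*_\theta-Q^{\pi^\circ}_\theta\|_\infty\le2\gamma\delta H$.*

On-line Sarsa improves the policy at every step. Having taken $a_t$ in $s_t$, it observes $R_t$ and $s_{t+1}$, draws $a_{t+1}$ from $\Gamma(\Phi w_t)(s_{t+1},\cdot)$, and sets

$$w_{t+1}=w_t+\alpha_t\phi_t\,(R_t+\gamma\phi_{t+1}'w_t-\phi_t'w_t),\qquad \phi_t=\phi(s_t,a_t).$$

**Theorem 2** *Let Assumptions 1–3 hold and let $\theta\in\mathcal G$. Suppose the $R_t$ are uniformly bounded with conditional means $r_\theta(s_t,a_t)$. Suppose the $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then, from any initial weights, the following hold with probability one.*

1. *For any features, either $w_t\to w^\circ$ or $\limsup_t\|w_t-w^\circ\|_\Phi\ge4\delta H^2$.*
2. *For aggregation features, $w_t\to w^\circ$.*

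*Whenever $w_t\to w^\circ$, the agent's policy equals $\pi^\circ$ from some time on.*

The exceptional set cannot be removed, and its size has the right order in $\delta/\sigma$.

**Theorem 3** *For every $\gamma$, even $k$, $\epsilon\le1/4$ and $\delta\le\sigma$, there is a problem with aggregation features that satisfies Assumptions 1–3, with $n=2$, $M=C=1$ and $L=k/\epsilon$, and has the following property. On a fraction at least $1-e^{-k\delta/(40\sigma)}$ of $B$, the algorithm in Figure 1 converges from no initial policy.*

The main content of Theorem 1 is the absence of $m$ from $\Lambda$. Suppose, for example, that $c_1/m\le p^a_{s,s'}\le c_2/m$, as when a process with transition densities bounded above and below is put on a grid. Then $M\le1/c_1$, $C\le c_2$ and $L\le L_0/(c_1n\epsilon)$, where $L_0$ is the conditioning constant of the uniform distribution on pairs. As long as $L_0$ and $\delta$ stay fixed, the guarantee survives arbitrary refinement of the grid, although ever more states may lie within $\delta$ of a tie.

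The theorem also has limits. It is informative only if $\delta/\sigma<1/\Lambda$. We have not optimized the exponents, but Theorem 3 shows that $\delta/\sigma=O(1/k)$ is necessary in general. The constants $M$, $C$ and $L$ can grow with $m$ in other families of problems.

Finally, the theorem makes no claim about one prescribed reward $r$. The agent can, however, add the perturbation itself. Let $\delta_r>0$ bound the evaluation error for $r$, and let $\delta_\Phi$ bound it for the rewards $\Phi\theta$ with $\|\theta\|_\infty\le1$. By linearity, Assumption 3 holds with $\delta=\delta_r+\sigma\delta_\Phi$. If $\Lambda\delta_\Phi\le1/4$ and $\sigma=4\Lambda\delta_r$, each uniform draw of $\theta$ gives convergence with probability at least $1/2$. Under the original reward, the limit loses at most $2\gamma\delta H+2k\sigma H$ against the best $\epsilon$-soft policy.

## 4 Proof of Theorem 1

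Put $\eta=\delta/\sigma$. If $\Lambda\eta\ge1$ we take $\mathcal G$ empty, so assume $\Lambda\eta<1$. In particular, $\eta\le1/(10k^2)$.

We first define *regular* weights, near which ties are sparse at every scale, and show that a regular fixed point attracts every run. We then show that most rewards have one. This second step needs care, because a fixed point need not exist and its position depends on the ties around it. We therefore start from the weights and solve for the reward that makes them a fixed point.

### 4.1 Probabilities of States Close to a Tie

Give state $s$ the mass $\nu(s)=\max_{\pi\in\Pi_\epsilon}p^\pi(s)+1/m$, so that $\nu(S)\le2C$.

**Lemma 1** *For any distribution $p$ on $S$ and $\pi\in\Pi_\epsilon$, $\|p-p^\pi\|_1\le M\|p-pP_\pi\|_1$. If $\pi_1,\pi_2\in\Pi_\epsilon$ agree outside $X\subseteq S$, then $\|\mu^{\pi_1}-\mu^{\pi_2}\|_1\le4M\nu(X)$.*

**Proof:** The first claim follows from $p-p^\pi=\sum_{t\ge0}(p-pP_\pi)P_\pi^t$. Taking $p=p^{\pi_1}$ and $\pi=\pi_2$ gives
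$$\|p^{\pi_1}-p^{\pi_2}\|_1\le M\|p^{\pi_1}(P_{\pi_1}-P_{\pi_2})\|_1\le2M\nu(X).$$
Passing from states to pairs adds at most $2\nu(X)$. $\square$

Let $g_s(w)$ be the action favored by $\Gamma(\Phi w)$ in state $s$. Each set $\{w:g_s(w)=a\}$ is defined by strict and weak linear inequalities, and so is convex. Put

$$\lambda=\frac1{16k^2HL(M+H^2)\delta}.$$

For each coordinate vector $e_j$, let $N_j$ be the set of $w$ such that

$$\nu\{s:g_s(w-te_j)\ne g_s(w+te_j)\}>\lambda t\quad\text{for some }t>0 .$$

By convexity the set of states in braces grows with $t$. Thus rational $t$ suffice, and $N_j$ is Borel. Call $w$ *regular* if it belongs to none of $N_1,\ldots,N_k$.

**Lemma 2** *Let $w$ be regular and $d\ge0$. Let $X$ be the set of states $s$ for which $g_s$ is not constant on $\{u:\|u-w\|_\Phi\le d\}$. Then $\nu(X)\le k^2\lambda d$. In particular, $X$ is empty if $k^2\lambda d<1/m$.*

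**Proof:** We may take $d>0$. Let $t=kd$. The ball in question lies in the convex hull of the $2k$ points $w\pm te_j$. If $g_s(w-te_j)=g_s(w+te_j)$ for all $j$, then by convexity all these actions equal $g_s(w)$, and $g_s$ is constant on the hull. So $X$ is covered by $k$ sets, each of mass at most $\lambda t$. $\square$

**Lemma 3** *$N_j$ meets each line parallel to $e_j$ in a set of length at most $8nC/\lambda$.*

**Proof:** This is the one-dimensional Hardy–Littlewood argument. For each $s$, the function $g_s$ divides the line into at most $n$ intervals, with at most $n-1$ breakpoints. Place mass $\nu(s)$ on each breakpoint. The total mass is at most $2nC$.

Every point of $N_j$ on the line is the center of an open interval $I$ with mass greater than $\lambda|I|/2$. A compact set of such points is covered by finitely many of these intervals. In a minimal subcover, no point lies in more than two of them. Their total length is therefore at most $(2/\lambda)\cdot2\cdot2nC$. Take the supremum over compact subsets. $\square$

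### 4.2 Contraction Toward a Regular Fixed Point

For $q\in\mathbb R^n$ let $V(q)=\epsilon\sum_aq_a+\beta\max_aq_a$, and define

$$(\mathcal T_\theta Q)(s,a)=r_\theta(s,a)+\gamma\sum_{s'}p^a_{s,s'}V(Q(s',\cdot)).$$

Then $\mathcal T_\theta Q=r_\theta+\gamma P^{\Gamma(Q)}Q$. This operator is a $\gamma$-contraction in the maximum norm, with fixed point $Q^*_\theta$.

In this subsection, $\theta\in B$, $w^\circ$ is a regular fixed point for $\theta$, and $\pi^\circ=\Gamma(\Phi w^\circ)$. The residual
$$z=\mathcal T_\theta\Phi w^\circ-\Phi w^\circ=(I-\gamma P^{\pi^\circ})(Q_\theta^{\pi^\circ}-\Phi w^\circ)$$
satisfies

$$\|z\|_\infty\le2\delta,\qquad\Phi'D^{\pi^\circ}z=0. \tag{2}$$

**Lemma 4** *Let $0\le d\le4\delta H^2$. Suppose each $\pi(s,\cdot)$ is a mixture of distributions $\Gamma(\Phi w)(s,\cdot)$ with $\|w-w^\circ\|_\Phi\le d$. Then $b^\pi_\theta-A^\pi w^\circ=\Phi'x$ for some $x$ with $\|x\|_1\le d/(2HL)$.*

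**Proof:** By (2), we may take
$$x=(D^\pi-D^{\pi^\circ})z+\gamma D^\pi(P^\pi-P^{\pi^\circ})\Phi w^\circ .$$
The two policies agree outside the set $X$ of Lemma 2. By Lemma 1, the first term has $\ell_1$ norm at most $8M\delta\,\nu(X)$.

An action that is greedy for weights within $d$ of $w^\circ$ is within $2d$ of the maximum under $\Phi w^\circ$. So entry $(s,a)$ of $(P^\pi-P^{\pi^\circ})\Phi w^\circ$ has absolute value at most $2d\sum_{s'\in X}p^a_{s,s'}$. By stationarity, the second term has $\ell_1$ norm at most $2d\,p^\pi(X)$. Altogether,
$$\|x\|_1\le(8M\delta+2d)\,\nu(X)\le8\delta(M+H^2)\,k^2\lambda d=\frac d{2HL}.\qquad\square$$

**Lemma 5** *The conclusions of Theorem 1 hold for $\theta$ and $w^\circ$.*

**Proof:** We first repeat the classical error analysis [3], which brings the weights near $w^\circ$. Write $Q_i=Q^{\pi_i}_\theta$ and $E_i=\|Q^*_\theta-Q_i\|_\infty$. Since $\pi_{i+1}$ is $\epsilon$-greedy for a vector within $\delta$ of $Q_i$,

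$$P^{\pi_{i+1}}Q_i\ge P^\pi Q_i-2\delta\qquad\text{for all }\pi\in\Pi_\epsilon. \tag{3}$$

Taking $\pi=\pi_i$ gives
$$Q_{i+1}-Q_i=\gamma(I-\gamma P^{\pi_{i+1}})^{-1}(P^{\pi_{i+1}}-P^{\pi_i})Q_i\ge-2\gamma\delta H.$$
Taking the best $\epsilon$-soft policy $\pi^*$ then gives

$$\begin{aligned}0\le Q^*_\theta-Q_{i+1}&=\gamma P^{\pi^*}(Q^*_\theta-Q_i)+\gamma(P^{\pi^*}-P^{\pi_{i+1}})Q_i+\gamma P^{\pi_{i+1}}(Q_i-Q_{i+1})\\&\le\gamma E_i+2\gamma\delta+2\gamma^2\delta H=\gamma E_i+2\gamma\delta H .\end{aligned}$$

Since $E_0\le2H\|r_\theta\|_\infty$, we have $E_i\le\delta+2\gamma\delta H^2$ for $i\ge i_0=\lceil H\ln(1+2H\|r_\theta\|_\infty/\delta)\rceil$. Also, (2) gives $\|\Phi w^\circ-Q^*_\theta\|_\infty\le2\delta H$. Thus for $i\ge i_0$ the distance $d_i=\|w_i-w^\circ\|_\Phi$ satisfies
$$d_i\le\delta+E_i+2\delta H\le2\delta+2\delta H^2\le4\delta H^2 .$$

Now $A^{\pi_{i+1}}(w_{i+1}-w^\circ)=b^{\pi_{i+1}}_\theta-A^{\pi_{i+1}}w^\circ$. Lemma 4 and (1) therefore give $d_{i+1}\le d_i/2$ for $i\ge i_0$. Because $k^2\lambda d_{i_0}\le1/4$, we have $k^2\lambda d_i<1/m$ for $i\ge i_0+\lceil\log_2m\rceil$. For these $i$, Lemma 2 gives $\pi_{i+1}=\pi^\circ$.

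A run started at the policy of any fixed point stays there, so $w^\circ$ is the only fixed point. Finally, (3) with $\pi_i=\pi_{i+1}=\pi^\circ$ gives $0\le\mathcal T_\theta Q^{\pi^\circ}_\theta-Q^{\pi^\circ}_\theta\le2\gamma\delta$. The loss bound follows because $\mathcal T_\theta$ is a $\gamma$-contraction. $\square$

### 4.3 The Weights as a Function of the Reward

For $\pi\in\Pi_\epsilon$, both $w^\pi_\theta$ and $Q^\pi_\theta$ are affine in $\theta\in\mathbb R^k$. Their linear parts are
$$K^\pi=(A^\pi)^{-1}\Sigma^\pi\qquad\text{and}\qquad Z^\pi=(I-\gamma P^\pi)^{-1}\Phi .$$
Let $J^\pi$ consist of the anchor rows of $Z^\pi$, and $G^\pi$ of the anchor rows of $(I-\gamma P^\pi)\Phi$. The entries of $J^\pi$ and $G^\pi$ have absolute value at most $H$ and $2$, respectively.

**Lemma 6** *For all $\pi\in\Pi_\epsilon$, $\|G^\pi K^\pi-I\|_\infty\le2\eta$ and $\|G^\pi J^\pi-I\|_\infty\le4k\eta$. The matrix $J^\pi$ is invertible, and the entries of its inverse lie in $[-4,4]$.*

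**Proof:** Subtracting the evaluation errors at $\theta$ and $-\theta$ shows that $\|(\Phi K^\pi-Z^\pi)\theta\|_\infty\le\delta$ on $B$. That is, $\|\Phi K^\pi-Z^\pi\|_\infty\le\eta$. The anchor rows give $\|K^\pi-J^\pi\|_\infty\le\eta$, so $\|\Phi J^\pi-Z^\pi\|_\infty\le2k\eta$.

Multiply $\Phi K^\pi-Z^\pi$ and $\Phi J^\pi-Z^\pi$ by $I-\gamma P^\pi$ and take anchor rows. This yields the two stated bounds. Since $4k\eta\le1/2$, we have $\|(G^\pi J^\pi)^{-1}\|_\infty\le2$. The last claim follows from $(J^\pi)^{-1}=(G^\pi J^\pi)^{-1}G^\pi$. $\square$

We next assign to each reward a reference weight vector, used only in the analysis. Choose $\tau>0$ so small that $H\tau\ln n\le\delta$ and $2e^{-\delta/\tau}\le\eta$. Put
$$V_\tau(q)=\epsilon\sum_aq_a+\beta\tau\ln\sum_ae^{q_a/\tau},$$
so that $0\le V_\tau-V\le\tau\ln n$. The gradient of $V_\tau$ is a probability vector, so replacing $V$ by $V_\tau$ in $\mathcal T_\theta$ gives another $\gamma$-contraction. Let $\tilde Q_\theta$ be its fixed point. Let $W(\theta)\in\mathbb R^k$ consist of the anchor entries of $\tilde Q_\theta$, and define $\tilde\pi_\theta\in\Pi_\epsilon$ by $\tilde\pi_\theta(s,\cdot)=\nabla V_\tau(\tilde Q_\theta(s,\cdot))$.

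**Lemma 7** *$W$ is a smooth diffeomorphism of $\mathbb R^k$ with derivative $J^{\tilde\pi_\theta}$, and each of its coordinates is convex. For $\theta\in B$, $\|\Phi W(\theta)-\tilde Q_\theta\|_\infty\le4k\delta$.*

**Proof:** By the implicit function theorem, $\tilde Q_\theta$ is smooth with derivative $Z^{\tilde\pi_\theta}$. Hadamard's theorem [12] states that a $C^1$ map of $\mathbb R^k$ to itself is a diffeomorphism if its derivative is everywhere invertible with uniformly bounded inverse. It applies by Lemma 6.

Since $V_\tau$ is convex and nondecreasing, value iteration from zero produces vectors whose entries are convex in $\theta$. The same then holds for their limit $\tilde Q_\theta$.

Finally, $\|\tilde Q_\theta-Q^*_\theta\|_\infty\le H\tau\ln n\le\delta$. For $\theta\in B$, Assumption 3 therefore gives a $w$ with $\|\Phi w-\tilde Q_\theta\|_\infty\le2\delta$. The anchor rows give $\|w-W(\theta)\|_\infty\le2\delta$, so $\|\Phi W(\theta)-\tilde Q_\theta\|_\infty\le2k\delta+2\delta$. $\square$

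The Jacobian determinant of $W$ may vary by a factor exponential in $k$. The next lemma uses convexity to show that $W(\theta)$ nevertheless avoids thin sets, with a polynomial constant. For the rest of Section 4, expectations and probabilities refer to $\theta$ uniform on $B$.

**Lemma 8** *Let $f\ge0$ be Borel, with integral at most $\ell$ along every line parallel to $e_j$. Then $\mathbb E f(W(\theta))\le20k^3H\ell/\sigma$.*

**Proof:** Choose a smooth, compactly supported $\rho_0\ge0$ that equals $1/(2\sigma)$ on $[-\sigma,\sigma]$, is monotone on each side of this interval, and has integral at most $2^{1/k}$. Then $\rho(\theta)=\prod_i\rho_0(\theta_i)$ dominates the uniform density on $B$, and $\int|\partial_i\rho|\le2/\sigma$.

Write $J$ for the derivative of $W$, and define $q(W(\theta))=\rho(\theta)/|\det J(\theta)|$. This function is smooth and compactly supported. Its maximum on a line parallel to $e_j$ is at most half the integral of $|\partial_jq|$ along that line. Hence
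$$\mathbb Ef(W(\theta))\le\int fq\,dw\le\frac\ell2\int|\partial_jq|\,dw .$$
The chain rule, Lemma 6 and a change of variables give
$$\int|\partial_jq|\,dw\le4\sum_i\int\Big(|\partial_i\rho|+\rho\,\big|\partial_i\ln|\det J|\big|\Big)d\theta .$$
By Lemma 6 again,
$$\big|\partial_i\ln|\det J|\big|=|\mathrm{tr}(J^{-1}\partial_iJ)|\le4\sum_{h,l}|\partial_i\partial_hW_l| .$$
Convexity of $W_l$ implies $|\partial_i\partial_hW_l|\le(\partial_i^2W_l+\partial_h^2W_l)/2$. Integration by parts gives $\int\rho\,\partial_i^2W_l=-\int\partial_i\rho\,\partial_iW_l\le2H/\sigma$. Therefore
$$\int|\partial_jq|\,dw\le4k\left(\frac2\sigma+\frac{8k^2H}\sigma\right)\le\frac{40k^3H}\sigma.\qquad\square$$

### 4.4 Volume Argument

Let $\pi_\theta=\Gamma(\Phi W(\theta))$. The vector $W(\theta)$ need not be a fixed point for $\theta$. It is, however, a fixed point for
$$\psi(\theta)=(K^{\pi_\theta})^{-1}\big(W(\theta)-w_0^{\pi_\theta}\big),$$
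where the subscript $0$ refers to the unperturbed reward. On each set where $\pi_\theta$ is constant, $\psi$ agrees with a diffeomorphism whose volume factor is
$$Y(\theta)=|\det J^{\tilde\pi_\theta}|\,/\,|\det K^{\pi_\theta}| .$$

**Lemma 9** *For $\theta\in B$, $\|\psi(\theta)-\theta\|_\infty\le10k\delta$. Moreover, $\mathbb E\max(0,1-Y)\le370\,nk^7H^2\eta$.*

**Proof:** Abbreviate $\pi=\pi_\theta$, $\tilde\pi=\tilde\pi_\theta$ and $W=W(\theta)$. We have
$$G^\pi K^\pi(\psi(\theta)-\theta)=G^\pi W-G^\pi w^\pi_\theta .$$
By Assumption 3, $G^\pi w^\pi_\theta$ is within $2\delta$ of the anchor entries of $r_\theta$. At an anchor $(s,a)$, the entry of $G^\pi W$ differs from $r_\theta(s,a)$ by
$$\gamma\sum_{s'}p^a_{s,s'}\Big(V_\tau(\tilde Q_\theta(s',\cdot))-V((\Phi W)(s',\cdot))\Big).$$
By Lemma 7, this is at most $4k\delta+\delta$ in absolute value. Lemma 6 gives $\|(G^\pi K^\pi)^{-1}\|_\infty\le4/3$. Hence $\|\psi(\theta)-\theta\|_\infty\le\frac43\cdot7k\delta\le10k\delta$.

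For the second claim, we compare $G^\pi$ with $G^{\tilde\pi}$. Let $\chi(s,a)$ be the softmax probabilities of $\tilde Q_\theta(s,\cdot)/\tau$. The absolute value of entry $(l,j)$ of $G^\pi-G^{\tilde\pi}$ is at most the average of

$$\sum_a\chi(s,a)\,\big|\phi_j(s,g_s(W))-\phi_j(s,a)\big| \tag{4}$$

over the successors $s$ of anchor $l$. The weights in this average do not depend on $\theta$.

Fix $s$, $a$ and $j$, and define
$$h(w)=\max_b\phi(s,b)'w-\phi(s,a)'w,\qquad f(w)=\big|\phi_j(s,g_s(w))-\phi_j(s,a)\big|\,\mathbf 1\{h(w)\le9k\delta\}.$$
If $h(W)>9k\delta$, then Lemma 7 gives $\chi(s,a)\le e^{-\delta/\tau}\le\eta/2$. So in all cases the term for $a$ in (4) is at most $f(W)+\eta$.

Along a line parallel to $e_j$, the function $h$ is convex and nonnegative, and $f=|\partial_jh|\,\mathbf 1\{h\le9k\delta\}$ except at finitely many points. Each of the at most two monotone pieces of $h$ contributes at most $9k\delta$ to the integral of $f$. Lemma 8 now gives $\mathbb Ef(W)\le360k^4H\eta$. Thus every entry of $G^\pi-G^{\tilde\pi}$ has expected absolute value at most $361nk^4H\eta$.

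Let $U(\theta)$ be the sum of the absolute entries of
$$G^\pi J^{\tilde\pi}-I=(G^{\tilde\pi}J^{\tilde\pi}-I)+(G^\pi-G^{\tilde\pi})J^{\tilde\pi}.$$
Lemma 6 and $\|J^{\tilde\pi}\|_\infty\le kH$ give $\mathbb EU\le4k^2\eta+361nk^7H^2\eta$. Lemma 10, in the Appendix, gives $|\det(G^\pi J^{\tilde\pi})|\ge1-U$. Lemma 6 gives $0<|\det(G^\pi K^\pi)|\le(1+2\eta)^k$. Since $Y$ is the ratio of these two quantities, $Y\ge1-U-2k\eta$. The claim follows. $\square$

**Proof of Theorem 1:** Define
$$B_0=\{\theta:\|\theta\|_\infty\le\sigma-10k\delta\ \text{ and }\ W(\theta)\text{ is regular}\},\qquad\mathcal G=\psi(B_0).$$
By Lemma 9, $\mathcal G\subseteq B$. Every element of $\mathcal G$ has a regular fixed point, so Lemma 5 applies to it. It remains to bound the volume of $\mathcal G$.

The map $\psi$ is injective on $B_0$. Indeed, if $\psi(\theta_1)=\psi(\theta_2)$, then $W(\theta_1)$ and $W(\theta_2)$ are fixed points for the same element of $\mathcal G$. They coincide by Lemma 5, and $W$ is injective.

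Split $B_0$ into the finitely many Borel sets on which $\pi_\theta$ is constant, and change variables on each. The images are disjoint Borel sets, so
$$\frac{\mathrm{vol}(\mathcal G)}{\mathrm{vol}(B)}=\mathbb E[\mathbf 1_{B_0}Y]\ge1-\Pr(\theta\notin B_0)-\mathbb E\max(0,1-Y).$$
Lemmas 3 and 8, applied to each of the $k$ sets $N_j$, give
$$\Pr(\theta\notin B_0)\le10k^2\eta+k\cdot\frac{20k^3H}\sigma\cdot\frac{8nC}\lambda=10k^2\eta+2560\,nk^6H^2(M+H^2)CL\,\eta .$$
Adding the bound of Lemma 9 and using $k\le L$, the total is at most $\Lambda\eta$. $\square$

Note that evaluation need not be run to its limit. Suppose it returns $w_i$ with $w_i-w^{\pi_i}_\theta\to0$. The proof of Lemma 5 then gives $\limsup d_i\le\delta+2\delta H^2<4\delta H^2$, followed by $d_{i+1}\le d_i/2+o(1)$. So for $\theta\in\mathcal G$ the policies are still eventually equal to $\pi^\circ$.

## 5 Proofs of Theorems 2 and 3

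### 5.1 On-Line Updates

**Proof of Theorem 2:** By the construction of $\mathcal G$, $w^\circ$ is regular. The final assertion of the theorem thus follows from Lemma 2. Let $\mathcal F_t$ be the history through the choice of $a_t$. Then

$$\mathbb E[w_{t+1}-w_t\mid\mathcal F_t]=\alpha_t\phi_t\,(\mathcal T_\theta\Phi w_t-\Phi w_t)(s_t,a_t), \tag{5}$$

and the last factor is a Lipschitz function of $w_t$.

*Part 1.* Fix $d_0<4\delta H^2$ and a block length $N$. Constants in $O(\cdot)$ may depend on $N$ but not on $t$. Consider a multiple $t$ of $N$ at which $v=w_t-w^\circ$ satisfies $\|v\|_\Phi\le d_0$. During the next $N$ steps the weights stay within $O(\alpha_t)$ of $w_t$.

Given $\mathcal F_t$, let $\mu_0$ and $\mu_1$ be the expected empirical distributions of the pairs at times $t,\ldots,t+N-1$ and $t+1,\ldots,t+N$. Then $\|\mu_0-\mu_1\|_1\le2/N$. Factor $\mu_1(s,a)=p(s)\pi(s,a)$, taking $\pi(s,\cdot)=\Gamma(\Phi w_t)(s,\cdot)$ where $p(s)=0$. The successor-state distributions of $\mu_0$ and $\mu_1$ are $p$ and $pP_\pi$. Hence $\|p-pP_\pi\|_1\le2/N$, and Lemma 1 gives
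$$\|\mu_0-\mu^\pi\|_1\le4M/N .$$

Each $\pi(s,\cdot)$ is a mixture of $\epsilon$-greedy choices for weights within $O(\alpha_t)$ of $w_t$. This has two consequences. First, $\mathcal T_\theta\Phi w_t=r_\theta+\gamma P^\pi\Phi w_t+O(\alpha_t)$. Second, for large $t$, Lemma 4 applies with $d=\|v\|_\Phi+O(\alpha_t)$. Together with (1), it gives
$$v'(b^\pi_\theta-A^\pi w_t)=v'(b^\pi_\theta-A^\pi w^\circ)-v'A^\pi v\le-\frac{\|v\|_\Phi^2}{2HL}+O(\alpha_t).$$

Let $y_t=\|w_t-w^\circ\|_2^2$, so that $y_{t+N}-y_t=2v'(w_{t+N}-w_t)+O(\alpha_t^2)$. Sum (5) over the block, replace the weights and step sizes by $w_t$ and $\alpha_t$, and replace $\mu_0$ by $\mu^\pi$. By (2), $\|\mathcal T_\theta\Phi w_t-\Phi w_t\|_\infty\le2\delta+2d_0$. We obtain
$$\mathbb E[y_{t+N}\mid\mathcal F_t]\le(1-\kappa N\alpha_t)y_t+c\alpha_t+O(\alpha_t^2+\alpha_t-\alpha_{t+N}).$$
Here $c=8Md_0(2\delta+2d_0)$, and $\kappa=1/(kHL)$ because $\|v\|_2^2\le k\|v\|_\Phi^2$. Neither depends on $N$.

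The last term is summable over blocks. The martingale differences $(y_{t+N}-\mathbb E[y_{t+N}\mid\mathcal F_t])\mathbf 1\{\|v\|_\Phi\le d_0\}$ are $O(\alpha_t)$, so their sum converges almost surely. On the event that $\|w_t-w^\circ\|_\Phi\le d_0$ for all large $t$, Lemma 10 therefore gives $\limsup y_t\le c/(\kappa N)$. This holds along multiples of $N$, and hence along all $t$. Letting $N\to\infty$, and letting $d_0$ increase to $4\delta H^2$ along a sequence, proves Part 1.

*Part 2.* With aggregation, $\|w\|_\Phi=\|w\|_\infty$, and each update averages one coordinate with its target. So $\|w_t\|_\infty\le\max(\|w_0\|_\infty,H\sup_t|R_t|)$, and $\bar d=\limsup\|w_t-w^\circ\|_\infty$ is finite.

Fix a coordinate $j$, and let $\bar\alpha_t=\alpha_t\mathbf 1\{\phi_t=e_j\}$. By Assumption 1 and $\epsilon$-softness, every pair is visited within the next $m$ steps with conditional probability bounded away from zero. Since $\alpha_t$ is nonincreasing, the conditional Borel–Cantelli lemma gives $\sum\bar\alpha_t=\infty$ almost surely.

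By (2), $\|\mathcal T_\theta\Phi w_t-\Phi w^\circ\|_\infty\le\gamma\|w_t-w^\circ\|_\infty+2\delta$. So for either sign, $y_t=\pm(w_t(j)-w^\circ(j))$ satisfies
$$y_{t+1}\le(1-\bar\alpha_t)y_t+\bar\alpha_t\big(\gamma\|w_t-w^\circ\|_\infty+2\delta\big)+\xi_t,$$
where the $\xi_t$ are martingale differences of size $O(\alpha_t)$. Lemma 10 gives $\bar d\le\gamma\bar d+2\delta$ almost surely. Thus $\bar d\le2\delta H<4\delta H^2$, and Part 1 gives convergence. $\square$

### 5.2 The Size of the Exceptional Set

**Proof of Theorem 3:** We use $k/2$ copies of an aliasing example in the spirit of Gordon's [8]. Copy $i$ has states $u_i$ and $v_i$. The pairs $(u_i,1)$, $(v_i,1)$ and $(v_i,2)$ share the feature vector $e_{2i-1}$, and $(u_i,2)$ has $e_{2i}$. The reward $r$ is $\delta$ in $v_i$ and $0$ in $u_i$. The next state is always uniform over all $k$ states. Thus $M=C=1$ and $L=k/\epsilon$.

Put $c=\gamma H\,(\mu^\pi)'r_\theta$. Then $Q^\pi_\theta=r_\theta+c$. Substitution shows that $\Phi w^\pi_\theta$ is $c$ plus the $\mu^\pi$-average of $r_\theta$ over each class of pairs sharing a feature vector. So Assumption 3 holds. The estimated advantage of action 1 over action 2 in $u_i$ is
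$$\theta_{2i-1}-\theta_{2i}+\frac\delta{1+\pi(u_i,1)} .$$
If $\theta_{2i}-\theta_{2i-1}$ lies strictly between $\delta/(2-\epsilon)$ and $\delta/(1+\epsilon)$, the favored action in $u_i$ always looks worse than the other, and it changes at every iteration.

This interval has length at least $\delta/5$ and lies in $[0,\sigma]$, where $\theta_{2i}-\theta_{2i-1}$ has density at least $1/(4\sigma)$. So each copy oscillates with probability at least $\delta/(20\sigma)$, and these events are independent. The probability that none of them occurs is at most $e^{-k\delta/(40\sigma)}$. $\square$

## 6 Conclusions and Future Work

We have shown that convergence of approximate policy iteration to a unique policy does not usually require continuous action selection, provided that evaluation is accurate. In an ergodic process with evaluation error at most $\delta$ throughout a box of rewards of half-width $\sigma$, the $\epsilon$-greedy algorithm converges for all but a fraction $\Lambda\delta/\sigma$ of the box. Its limit loses at most $2\gamma\delta H$ against the best $\epsilon$-soft policy. On-line Sarsa with aggregation converges for the same rewards. The property that replaces continuity is that the greedy action in a state changes at most $n-1$ times along any line in weight space.

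Several questions remain. Theorems 1 and 3 agree in their dependence on $\delta/\sigma$ but are far apart in their dependence on $k$, and we do not know how much of the dependence on $H$, $M$, $C$ and $L$ is necessary. For general features, Theorem 2 rules out small persistent oscillations of on-line Sarsa around the fixed point, but not large ones. Finally, Assumption 3 concerns all $\epsilon$-soft policies. It would be valuable to know what remains true when only near-optimal policies are evaluated accurately.

## Appendix

**Lemma 10**

1. *If the absolute entries of a square matrix $E$ sum to $U$, then $|\det(I+E)|\ge1-U$.*
2. *Suppose that, for all large $t$, $a_t\in[0,1]$ and $y_{t+1}\le(1-a_t)y_t+a_tc_t+\xi_t$. If $\sum a_t=\infty$ and $\sum\xi_t$ converges, then $\limsup y_t\le\limsup c_t$.*

**Proof:** For the first part we may assume $U<1$. The moduli of the eigenvalues $\zeta_i$ of $E$ sum to at most its nuclear norm, which is at most $U$ by the triangle inequality. Hence $|\det(I+E)|\ge\prod_i(1-|\zeta_i|)\ge1-U$.

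For the second part, let $x_t=\sum_{u\ge t}\xi_u$, which tends to zero. Then
$$y_{t+1}+x_{t+1}\le(1-a_t)(y_t+x_t)+a_t(c_t+x_t).$$
Fix any $c>\limsup c_t$. For all large $t$, the positive part of $y_t+x_t-c$ is multiplied by at most $1-a_t$ at step $t$. It tends to zero because $\sum a_t=\infty$. $\square$
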